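# Quantum states that are locally shallow but globally deep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a state locally shallow if every large ball of its qubits can be mapped to $|0\cdots0\rangle$ by a depth-$d$ circuit. Landau and Liu use only this property to reconstruct a state on a $k$-dimensional lattice in depth $(2k+1)d$. We show that the growth with $k$ is unavoidable: some locally shallow states need depth $(k-1-o(1))d$, even with unlimited ancillas. On general graphs, the local data need not even determine the state. We construct a quantum code of distance $n^{1/2-o(1)}$ on a graph of degree three in which every ball of radius $\Omega(\log n)$ can be disentangled in depth $O(\log\log n)$. For a wide range of radii $R\ge d\log^3 n$, we show that the worst-case depth over all graphs is $\Theta(d\log n/\log(R/d))$. As an application, the Landau–Liu algorithm has optimal output depth among local learners, up to a factor tending to two as $k$ grows.

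## 1 Introduction

We study a local-to-global question in quantum circuit complexity: if every large region of a state looks like the output of a depth-$d$ circuit, how deep can the state be? Place a qubit on each vertex of a graph. Call a pure state *$(d,R)$-locally shallow* if each ball of radius $R$ can be mapped to $|0\cdots0\rangle$ by a depth-$d$ circuit, called a *local inversion*. Different balls may use unrelated circuits.

Landau and Liu [LL25] learn depth-$d$ states on a $k$-dimensional lattice by assembling local inversions into a circuit of depth $(2k+1)d$. The assembly works for every locally shallow state once $R/d$ exceeds a constant depending on $k$. One might expect the growth with $k$ to be a cost of their method. We show that the states themselves force it. Throughout, the depth of a state allows any number of discarded ancillas and requires only fidelity $0.95$.

**Theorem 1** (Main result, simplified version of Theorem 4). *Fix $k\ge3$ and $\varepsilon>0$. For every sufficiently large $d$ and every $R$, some stabilizer state on a $k$-dimensional lattice is $(d,R)$-locally shallow and has depth greater than $(k-1-\varepsilon)d$.*

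The worst-case ratio of global to local depth therefore lies between $k-1$ and $2k+1$. This holds even when $R$ is a constant fraction of the side of the lattice. Without a bound on the dimension, the gap is much larger.

**Theorem 2** (A locally trivial quantum code). *For infinitely many $n$, there is an $n$-vertex graph of maximum degree three carrying a CSS code with one logical qubit and distance at least $n^{1/2-o(1)}$, all of whose states are $(O(\log\log n),\Omega(\log n))$-locally shallow. The same local inversions work for every code state.*

*For each $\varepsilon>0$, there are also $(O(\log\log n),\Omega(\log n))$-locally shallow states of depth at least $n^{1-\varepsilon}$ on graphs of maximum degree three.*

The radius in Theorem 2 is optimal up to the power of the logarithm. Above that scale we obtain a tight tradeoff.

**Theorem 3** (General graphs). *There is a constant $C$ such that the following hold for large $n$.*

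1. *If $R\ge Cd\log^2n$, every $(d,R)$-locally shallow state on an $n$-vertex graph has depth $O(d\log n)$ and is determined by its reduced states on balls of radius $R+d$.*
2. *If $C\log\log n\le d\le\sqrt n$ and $\log^3n\le R/d\le n^{1/10}$, the largest depth of a $(d,R)$-locally shallow state on at most $n$ vertices is*
$$\Theta\!\left(\frac{d\log n}{\log(R/d)}\right).$$
*The lower bound is attained at maximum degree three.*

**Limits of local learning.** Our states do not satisfy the depth-$d$ promise of [LL25], but they still constrain algorithms that are given it. Call a learner *local* if the gates it places in a region depend only on the reduced state near that region.

**Corollary 1** (Simplified version of Theorem 5). *For large $d$, an accurate local learner for depth-$d$ states on a large $k$-dimensional lattice must output depth greater than $(k-1-\varepsilon)d$, whatever its sample complexity and running time.*

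**Phases of matter.** The topological order of the toric code is visible inside a single ball. Braiding anyons there rules out every circuit whose depth is small compared with the radius [Haa16]. The code of Theorem 2 also has locally indistinguishable states, yet its balls agree with shallow states out to a radius exponential in their depth.

**Other related works.** Huang et al. [HLB+24] learn shallow states in two dimensions. Kim, Kim and Ranard [KKR24], independently of [LL25], obtain depth $O(kd)$ using the local extendibility developed in [KKR26]. Hu et al. [HKK+26] give a $(k+1)$-layer reconstruction of mixed states. These are upper bounds. Lebesgue's covering theorem explains why the coverings need $k+1$ layers, but says nothing about other circuits. We know of no earlier lower bound for locally shallow states that grows with $k$.

Several of our tools are borrowed. The idea that locally removable twists can have a nonremovable product is the cup-length argument of algebraic topology [Sch66]. Sheaves that vanish locally but not globally are known on infinite-dimensional spaces [Lur09, §6.5.4], and twisted products are used to build codes in [HHO21]. Lemma 2 is a variant of the lightcone arguments in [Haa16, AT18]. The upper bounds in Theorem 3 combine [LL25] with standard ball carving [LS93].

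**Discussion.** We do not determine the lattice constant between $k-1$ and $2k+1$, and Theorem 1 says nothing about two dimensions. Corollary 1 leaves room for learners that process their data globally. Finally, for large constant $d$ our examples have depth $\Omega_d(n)$ with radius $2^{\Omega(d)}$ (Remark 1). We do not know whether some larger radius, depending only on $d$, forces bounded depth on all graphs of degree three.

## 2 Locally shallow unitaries vs locally shallow states

For unitaries, the corresponding question has a short answer. Suppose that $U$ conjugates the operators on each site as some depth-$d$ circuit does. Let $S_i$ swap qubit $i$ with an ancilla. Then [ANW11, HLB+24]
$$U\otimes U^\dagger=\Big(\prod_iS_i\Big)\prod_i\big(U^\dagger S_iU\big).$$
The factors $U^\dagger S_iU$ commute, and each is a shallow circuit on a ball of radius $d$. On any graph of degree three they can be scheduled in depth $2^{O(d)}$. This is polylogarithmic when $d=O(\log\log n)$. Theorem 2 shows that no identity with this consequence exists for states.

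**Our approach.** We take a stack of shallow states on a large torus and couple consecutive layers along a hyperplane. We call this coupling a *twist*. CNOT gates between the two layers can move the hyperplane to any parallel position. All twists can thus be moved out of a given ball at once, leaving a product of shallow layers there.

Successive twists use different directions of the torus. However they are moved, their hyperplanes have a common intersection, which ties the top of the stack to the bottom. Each dimension of the torus adds about $d$ to the depth.

To obtain a code, we close the stack into a ring. This requires restoring each direction after its use. Restoration is nonlocal in that direction, so we perform it many layers away from the twist that uses it.

## 3 Construction

**Notations.** We write $\mathcal B(A,r)$ for the set of vertices within distance $r$ of $A$. A layer of a circuit consists of disjoint one- and two-qubit gates.

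- A *depth-$d$ local inversion* of $A$ is a depth-$d$ circuit $V$ on the graph, without ancillas, such that $V|\psi\rangle=|0\rangle_A\otimes|\phi\rangle$. Deleting the gates outside the backward lightcone of $A$ makes $V$ supported on $\mathcal B(A,d)$, as in [LL25].
- A *depth-$D$ preparation* starts with any number of qubits in $|0\rangle$ at each vertex. Its $D$ layers use gates between qubits at equal or adjacent vertices. It outputs one qubit per vertex and discards the rest.
- The *depth* of $|\psi\rangle$ is the least $D$ for which such an output $\rho$ satisfies $\langle\psi|\rho|\psi\rangle\ge0.95$.

If $V$ inverts $\mathcal B(S,d)$, then $|\psi\rangle$ and $V^\dagger|0^n\rangle$ have the same reduced state on $S$, because conjugation by $V$ keeps an observable on $S$ inside $\mathcal B(S,d)$. We write $|\mathcal Y\rangle$ for the uniform superposition over a set $\mathcal Y$ of strings, and $X(\xi)$ for the Pauli operator that adds the string $\xi$.

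### 3.1 Movable twists

All linear algebra on strings is over $\mathbb F_2$. Fix $N\ge2$ and regard $\mathbb Z_{2N}$ as the cells of a circle, with even cells as vertices and odd cells as edges. Let $\mathbf 1$ be the sum of the even cells. For $0\le a<2N$, define the following maps on the span of the cells.

- $\omega_a$ sends the even cell of $\{a,a+1\}$ to the odd one, and all other cells to zero.
- $\delta=\sum_a\omega_a$ is the coboundary.
- $f_a$ projects onto the cells $1,\dots,a$. In particular $f_0=0$.
- $\iota$ sends each odd cell to $\mathbf 1$ and each even cell to zero.

Then $\omega_a\omega_b=0$, $\delta\mathbf 1=0$ and $\delta\iota=\iota\delta=0$. Also
$$\delta f_a+f_a\delta=\omega_0+\omega_a. \tag{1}$$
Indeed, $\omega_bf_a+f_a\omega_b$ equals $\omega_b$ if exactly one of $b,b+1$ lies in $\{1,\dots,a\}$, and vanishes otherwise.

A cell of the $m$-torus is an element $c\in\mathbb Z_{2N}^m$. Its dimension is its number of odd coordinates, and $\mathcal C^j$ is the span of the $j$-dimensional cells. A superscript $(i)$ applies a circle map to coordinate $i$, with coordinate indices taken modulo $m$. On the torus we write $\delta=\sum_i\delta^{(i)}$, and $\mathbf 1$ for the sum of all $0$-cells. Thus $\delta^2=0$, and $\delta$ commutes with every $\omega_a^{(i)}$ and $\iota^{(i)}$. Equation (1) holds with this $\delta$ in each coordinate.

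**Definition 1** (Twisted chains). Layer $t$ has registers $y_t\in\mathcal C^{j_t-1}$ and $z_t\in\mathcal C^{j_t}$, with one qubit $y_t(c)$ or $z_t(c)$ for each cell of the appropriate dimension.

- In the *open chain*, $t=1,\dots,m$, $j_t=t$, $K_t$ is the identity, and $z_0=0$.
- In the *closed chain*, $m$ is a multiple of $8$, $T$ is a multiple of $m$, $t\in\mathbb Z_T$, $j_t=m/2$, and $K_t=\iota^{(t+m/2)}$.

In both cases, $\mathcal Z$ is the space of solutions of
$$\delta z_t=0,\qquad z_t=\delta y_t+\omega_0^{(t)}K_tz_{t-1}\qquad\text{for all }t. \tag{2}$$
A solution is *exact* if every $z_t$ lies in the image of $\delta$.

Choose a position $a_t$ for each twist. Let $V_a$ consist of three steps, each performed for all $t$ in parallel:

1. $y_t\leftarrow y_t+f_{a_t}^{(t)}K_tz_{t-1}$.
2. $z_t\leftarrow z_t+\delta y_t$.
3. Apply a Hadamard gate to every qubit of $y_t$.

Call $y_t(c)$ or $z_t(c)$ *free* if $c_i\notin\{a_i,a_i+1\}$ for both $i=t$ and $i=t+1$. In the last layer of the open chain, omit $i=t+1$.

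**Lemma 1** (Local inversion). *Let $\mathcal Y\subseteq\mathcal Z$ be nonempty and closed under adding exact solutions. In $V_a|\mathcal Y\rangle$, every free qubit is in the state $|0\rangle$.*

*Proof.* By (1), (2) and $\delta K_tz_{t-1}=0$, after step 2 the register $z_t$ holds
$$z_t+\delta y_t+\delta f_{a_t}^{(t)}K_tz_{t-1}=\omega_{a_t}^{(t)}K_tz_{t-1}.$$
This vanishes on the free qubits of $z_t$.

Now let $y_t(c)$ be free. Consider the string $v$ with
$$y_t=c,\qquad z_t=\delta c,\qquad y_{t+1}=f_{a_{t+1}}^{(t+1)}K_{t+1}\delta c,$$
and all other registers zero. (Omit $y_{t+1}$ if there is no such layer.) The only equation in (2) that needs checking is the second one at layer $t+1$. Its right side is
$$\omega_{a_{t+1}}^{(t+1)}K_{t+1}\delta c=K_{t+1}\delta\,\omega_{a_{t+1}}^{(t+1)}c=0.$$
So $v$ is an exact solution. Steps 1 and 2 are linear and send $v$ to the unit vector at $y_t(c)$. The image of $\mathcal Y$ is therefore invariant under flipping that bit. The qubit is $|+\rangle$ after step 2 and $|0\rangle$ after step 3. ∎

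### 3.2 A criterion for large depth

**Lemma 2.** *Let $F_1,F_2,G$ be Hermitian Pauli operators with*
$$F_1|\psi\rangle=F_2|\psi\rangle,\qquad G|\psi\rangle=|\psi\rangle,\qquad F_1G=-GF_1.$$
*If no ball of radius $D$ meets all three supports, then $|\psi\rangle$ has depth greater than $D$.*

*Proof.* Suppose that a depth-$D$ preparation $U$ achieves fidelity $0.95$, and put $\Omega=U|0\cdots0\rangle$. For some unit vector $J$ of the discarded qubits,
$$\eta:=\|\Omega-\psi\otimes J\|\le\big(2-2\sqrt{0.95}\big)^{1/2}<\tfrac14.$$
For each input qubit $q$, the projector $U|0\rangle\langle0|_qU^\dagger$ fixes $\Omega$ and is supported within distance $D$ of $q$. These projectors commute. Let $Q$ be their product over all $q$ within distance $D$ of the support of $G$.

Put $\Pi=(1-G)/2$. The operator $U^\dagger\Pi U$ acts only on these input qubits, so $Q\Pi Q=\|\Pi\Omega\|^2Q$. Hence $\|\Pi Q\|=\|\Pi\Omega\|\le\eta$.

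Each factor of $Q$ misses the support of $F_1$ or that of $F_2$. Group the factors as $Q=Q_2Q_1$, with $Q_i$ commuting with $F_i$. Then $Q_iF_i\Omega=F_i\Omega$, and so
$$\|(1-Q)F_1\Omega\|=\|(1-Q_2)(F_1-F_2)\Omega\|\le2\eta.$$
It follows that $\|\Pi F_1\Omega\|\le3\eta$. But anticommutation gives $\|\Pi F_1\Omega\|=\|(1-\Pi)\Omega\|\ge1-\eta$, contradicting $\eta<1/4$. ∎

### 3.3 The open chain is deep

**Lemma 3.** *Place the qubits of the open chain on distinct vertices of any graph, in the state $|\mathcal Z\rangle$, with all other qubits in $|0\rangle$. Suppose that*

1. *the registers $y_1$ and $z_m$ are more than $2D$ apart, and*
2. *the qubits with $c_1=1$ are more than $2D$ from those with $c_1\in\{N,N+1\}$.*

*Then the state has depth greater than $D$.*

*Proof.* Let $G$ apply $Z$ to every qubit of $z_m$. Since $\omega_0^{(t)}$ commutes with $\delta$, induction on $t$ shows that every solution of (2) is exact. Each $(m-1)$-cell has two $m$-cells in its coboundary. Thus $z_m$ always has even weight, and $G$ fixes the state.

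For $a\in\{0,N\}$, define a string $\xi^a$ by
$$y_1=f_a^{(1)}\mathbf 1,\qquad y_2=\dots=y_m=0,\qquad z_t=\omega_0^{(t)}\cdots\omega_0^{(2)}\omega_a^{(1)}\mathbf 1.$$
By (1), $\xi^0+\xi^N$ solves (2). So $F_1=X(\xi^0)$ and $F_2=X(\xi^N)$ act identically on the state. The $z_m$ component of $\xi^0$ is a single cell, so $F_1$ anticommutes with $G$.

The support of $F_1$ has $c_1=1$. Outside $y_1$, the support of $F_2$ has $c_1\in\{N,N+1\}$. A ball of radius $D$ meeting all three supports would violate one of the hypotheses. Lemma 2 applies. ∎

### 3.4 The closed chain is a code

**Lemma 4.** *For the closed chain, there is a nonzero linear functional $g$ on $\mathcal Z$ that vanishes on exact solutions and has the following properties.*

1. *For every $t$, $g$ is a parity of bits of $z_t$.*
2. *The CSS code spanned by $|g^{-1}(0)\rangle$ and $|g^{-1}(1)\rangle$ has distance at least $N^{m/2-1}$.*

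*Proof.* On one circle, let $\pi_e$ read the coefficient of cell $e$, and let $\sigma$ sum the coefficients of the odd cells. For even $e$,
$$\sigma\delta=\pi_e\delta=0,\qquad \pi_e+\pi_{e+2}=\pi_{e+1}\delta,\qquad \sigma\omega_0=\pi_0,\qquad \pi_0\iota=\sigma. \tag{3}$$
Let $I_t=\{t-m/2+1,\dots,t\}$ modulo $m$. For a vector $e$ of even positions, let $g_{t,e}$ be the tensor product of $\sigma$ on the coordinates in $I_t$ and $\pi_{e_i}$ on each other coordinate $i$.

The first identity in (3) gives $g_{t,e}\delta=0$. Together with the second, it shows that $g_{t,e}$ is independent of $e$ on $\ker\delta$. The last two give
$$g_{t,0}\,\omega_0^{(t)}K_t=g_{t-1,0}.$$
By (2), the value $g:=g_{t,e}(z_t)$ on $\mathcal Z$ is thus independent of both $t$ and $e$. It vanishes on exact solutions.

For a vector $b$ of even positions, define $\zeta^b$ by
$$z_t=\prod_{i\in I_t}\omega_{b_i}^{(i)}\,\mathbf 1,\qquad y_t=f_{b_t}^{(t)}K_tz_{t-1}.$$
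Here $\delta z_t=0$. On one circle $\iota\omega_{b_i}\mathbf 1=\mathbf 1$, so $z_t=\omega_{b_t}^{(t)}K_tz_{t-1}$. By (1), $\zeta^b$ solves (2). Evaluating coordinate by coordinate gives $g(\zeta^b)=1$.

Each $X(\zeta^b)$ is therefore a logical $X$, and each $g_{t,e}$ defines a logical $Z$. For uniformly random $b$, a given qubit lies in the support of $\zeta^b$ with probability at most $N^{1-m/2}$, since at least $m/2-1$ coordinates must match. For random $e$, it lies in the support of $g_{0,e}$ with probability at most $N^{-m/2}$.

Any set of fewer than $N^{m/2-1}$ qubits is hence avoided by some logical $X$ and some logical $Z$. An operator on that set commutes with both, so its compression to the code space is a scalar. ∎

By linearity, the conclusion of Lemma 1 holds for every state of this code.

## 4 Detailed analysis

It remains to place the chains on graphs so that $V_a$ is shallow and the relevant distances are large.

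### 4.1 Lattices

**Theorem 4** (Main result). *For every $k\ge3$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $R\ge d\ge C$ and $L\ge CR$, then the lattice $[L]^k$ carries a stabilizer state $|\psi\rangle$ such that:*

1. *there are $k$ circuits of depth $d$, and every ball of radius $R$ is inverted by one of them;*
2. *the stabilizer group has generators of diameter at most $Cd$;*
3. *the depth of $|\psi\rangle$ exceeds $(k-1-\varepsilon)d$.*

Set $m=k-1$ and $\gamma=\varepsilon/(2k)$, assuming $\varepsilon<1$. In this subsection, implicit constants depend only on $k$ and $\varepsilon$. We stack the layers around a torus in $\mathbb R^k$, in a direction adapted to the lattice metric.

**Lemma 5.** *For some $s_0>0$, there is a smooth embedding $\Phi:(\mathbb R/\mathbb Z)^m\times[-s_0,s_0]\to\mathbb R^k$ of the form $\Phi(\theta,s)=E(\theta)+s\,v(\theta)$, with $\|v\|_1\le1$ and*
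$$\|\Phi(\theta,s)-\Phi(\theta',0)\|_1\ge(1-\gamma)s\qquad\text{for all }\theta,\theta'\text{ and }0\le s\le s_0.$$

*Proof.* Iterated surfaces of revolution give a smooth embedding $E$ of the $m$-torus in $\mathbb R^{m+1}$. Let $\nu$ be its unit normal. For an even integer $\alpha$, put
$$v_i=k^{-1/\alpha}\,\nu_i^{\alpha-1}/\|\nu\|_\alpha^{\alpha-1}.$$
Hölder's inequality gives $\|v\|_1\le1$, and $\langle v,\nu\rangle=k^{-1/\alpha}\|\nu\|_\alpha>0$. So $\Phi$ is an embedding for small $s_0$.

View $s$ as a function on the image of $\Phi$. On the torus, its gradient is $\nu/\langle v,\nu\rangle$, whose $\ell^\infty$ norm is at most $k^{1/\alpha}$. Taking $\alpha$ large and then $s_0$ small makes this norm at most $1/(1-\gamma)$ throughout the image. A path starting on the torus cannot leave the image before reaching height $\pm s_0$. It therefore needs $\ell^1$ length at least $(1-\gamma)s$ to first reach height $\pm s$. ∎

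*Proof of Theorem 4.* We use the open chain. We will set $\lambda=d-O(1)$, choose a large constant $h$, and then take $N=\Theta(R)$ to be a sufficiently large multiple of $k$.

**Step 1: place the qubits.** Put $M=2Nh$ and
$$p(c,u)=M\,\Phi\big(c/(2N),\,u/M\big).$$
This is defined for $|u|\le(2m+1)\lambda$ when $N/R$ is large. A smooth embedding of a compact manifold is bi-Lipschitz. Hence
$$\|p(c,u)-p(c',u')\|_1=\Theta\big(h\operatorname{dist}(c,c')+|u-u'|\big), \tag{4}$$
where $\operatorname{dist}$ is the $\ell^1$ distance on $\mathbb Z_{2N}^m$ and the constants do not depend on $h$.

To a $j$-cell $c$, assign the straight segment from $p(c,(2j-1)\lambda)$ to $p(c,(2j+1)\lambda)$. Round its coordinates down, changing one coordinate at a time. This gives a simple lattice path within distance $2k$ of the segment, which we call the *track* of $c$. Each half of the track has length at most $\lambda+k$. By (4), the tracks are disjoint when $h$ is large. They fit in a box of side $O(R)$.

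Put $z_j(c)$ at the rounded midpoint and $y_{j+1}(c)$ at the next vertex up the track, whenever these qubits exist. Let $|\psi\rangle$ be $|\mathcal Z\rangle$ on these sites and $|0\rangle$ elsewhere.

**Step 2: implement the inversions.** The first step of $V_a$ is one layer of CNOT gates from $z_j(c)$ to its neighbor $y_{j+1}(c)$. Next, swap each $z$ qubit to the lower end of its track and each $y$ qubit to the upper end. This takes depth $\lambda+O(1)$.

Both $y_t$ and $z_t$ now sit at height $(2t-1)\lambda$, up to rounding. By (4), each CNOT in the second step of $V_a$ joins sites at distance $O(1)$. Implement it along a shortest path by swapping, applying the gate, and swapping back. These CNOT gates commute, and each path meets $O(1)$ others. Greedy coloring schedules them in depth $O(1)$.

Including the Hadamard gates, the total depth is $\lambda+O(1)$. Choose $\lambda=d-O(1)$ to make this at most $d$.

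**Step 3: invert every ball.** Take all $a_t$ equal to one value $a$. By Lemma 1, the circuit inverts every site except those on tracks of cells with a coordinate in $\{a,a+1\}$. Use the $k$ values $a=2Ni/k$, for $0\le i<k$.

By (4), among the cells whose tracks meet a ball of radius $R$, each coordinate ranges over an arc of length $O(R)$. For large $N/R$, this arc meets at most one of the $k$ pairs $\{a,a+1\}$. There are only $k-1$ coordinates, so some pair is avoided by all of them. This proves (1).

**Step 4: bound the generators.** In the open chain, the second equation of (2) implies the first and determines $z$ from an arbitrary $y$. The stabilizer group is generated by $Z$ on the idle sites, the parity checks of that equation, and $X(\xi)$ for the solutions $\xi$ with one nonzero $y$ bit. Each generator involves cells within distance $O(1)$ of one another. By (4), its diameter is $O(d)$. This proves (2).

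**Step 5: bound the depth.** Up to $O(1)$ displacement, $y_1$ lies at height $0$ and $z_m$ at height $2m\lambda$. By Lemma 5, their distance is at least
$$2m\lambda(1-\gamma)-O(1)>2(k-1-\varepsilon)d$$
for large $d$. The second distance in Lemma 3 is $\Omega(N)$ by (4), and exceeds $2kd$ when $N/R$ is large. Lemma 3 proves (3). ∎

### 4.2 Graphs of degree three

Let $H$ be the graph on the qubits of a chain with the following edges. Join $y_t(c)$ to $z_t(c')$ if $c'$ occurs in $\delta c$. Join $z_{t-1}(c)$ to $y_t(c')$ if $c'$ occurs in $K_tc$. Every CNOT in $V_a$ lies on an edge of $H$. The degree is at most $\Delta=2m+1$ for the open chain and $\Delta=2m+N$ for the closed chain.

For an integer $\lambda\ge\log_2\Delta$, form $H_\lambda$ as follows. Make each vertex of $H$ the root of a binary tree of height $\lceil\log_2\Delta\rceil$, with one leaf per incident edge. Join the two leaves belonging to each edge by a path of length $\lambda$. Put every new qubit in $|0\rangle$.

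The graph $H_\lambda$ has maximum degree three and $O(\Delta\lambda|H|)$ vertices. Distances between roots are at least $\lambda$ times their distances in $H$.

**Lemma 6.** *There is an absolute constant $C_0$ such that the following states on $H_\lambda$ are $(C_0\lambda,\lambda r/2)$-locally shallow:*

1. *the open chain, with $r=N-2$;*
2. *all code states of the closed chain with $N=m$, with $r=m/8$ and common inversions.*

*Proof.* In each of the first two steps of $V_a$, the controls and targets are disjoint. We use the standard parallelization of CNOT circuits [MN01]. Copy each control down its tree and along the paths of the required edges. In each target's tree, add children into their parents, from the leaves to the root. Then undo all gates except those that wrote into a root. This takes depth $O(\lambda)$ and returns the new qubits to $|0\rangle$.

The roots in a ball of radius $\lambda r/2$ form a set $A$ of diameter at most $r$ in $H$. By Lemma 1, it suffices to choose $a$ so that all of $A$ is free. Fix a qubit of $A$, with layer $t_0$ and cell $c$.

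In the open chain, an edge changes each coordinate by at most one. On $A$, coordinate $i$ stays within $r$ of $c_i$, so it lies in an arc of at most $2N-3$ cells. Choose $\{a_i,a_i+1\}$ outside this arc.

In the closed chain, a path of length at most $r$ from the fixed qubit stays in layers $[t_0-r,t_0+r]$. The only coordinates that can jump along it are those in $[t_0-r,t_0+r]+m/2$. Freeness on $A$ concerns only the coordinates in $[t_0-r,t_0+r+1]$. These two intervals are disjoint modulo $m$, since $2r+1<m/2$. The relevant coordinates thus change by at most one per edge, and we choose $a_i$ as before. ∎

*Proof of Theorem 2.* Take the closed chain with $N=m$ and $\lambda=\lceil\log_2(3m)\rceil$. There are $\binom mj m^m$ cells of dimension $j$, so $H_\lambda$ has
$$n=T\,m^{(1+o(1))m}$$
vertices. By Lemma 6, all code states are $(O(\log m),\Omega(m\log m))$-locally shallow.

For $T=m$, we have $\log n=\Theta(m\log m)$. Lemma 4 gives distance at least $m^{m/2-1}=n^{1/2-o(1)}$. This proves the first statement.

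For the second, consider $|\mathcal Z\rangle$, which is the logical $|+\rangle$ state. In Lemma 2, let $F_1$ and $F_2$ be logical $Z$ operators on $z_0$ and $z_{T/2}$, and let $G$ be a logical $X$. These two registers are at least $T$ apart, so the depth is at least $T/2$. Take $T=m^{Bm}$ for a fixed integer $B>1/\varepsilon$. Then $\log n=\Theta(m\log m)$ still holds, and $T/2\ge n^{1-\varepsilon}$ for large $m$. ∎

**Remark 1.** Fixing $m$ and letting $T$ grow gives, for every large constant $d$, states that are $(d,2^{\Omega(d)})$-locally shallow and have depth $\Omega_d(n)$. Taking disjoint copies of the code instead encodes an arbitrary state of $n^{1-\varepsilon}$ qubits in an $(O(\log\log n),\Omega(\log n))$-locally shallow state.

### 4.3 The tradeoff on general graphs

The next lemma is the reconstruction theorem of Landau and Liu [LL25, Theorem 2]. We recall their argument to show that it needs neither a lattice nor a global shallow circuit.

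**Lemma 7.** *Suppose there are $\ell$ families of sets, each set having a depth-$d$ local inversion for $|\psi\rangle$. Suppose that within each family the neighborhoods $\mathcal B(S,d)$ are disjoint, and that every ball of radius $(2\ell-1)d$ lies in one of the sets. Then $|\psi\rangle$ has an exact preparation of depth $(2\ell-1)d$. It is also the only state with its reduced states on all the sets $\mathcal B(S,d)$.*

*Proof.* For each family in turn, apply its inversions, replace the qubits of its sets by fresh qubits in $|0\rangle$, and undo the inversions. This channel has $2\ell d$ layers and fixes $|\psi\rangle$.

Follow any causal path backward from the output at a vertex $v$. It reaches the replacement time of a set containing $\mathcal B(v,(2\ell-1)d)$ within $(2\ell-1)d$ layers. It is then inside that set, so it ends there if it has not ended already.

The output thus depends on neither the input nor the first $d$ layers, which gives the preparation. Any state with the same reduced states is also fixed by the channel, so it equals $|\psi\rangle$. ∎

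*Proof of Theorem 3.* For the upper bounds, let $q\ge2$, $\ell=\lfloor\log_qn\rfloor+1$ and $s=4\ell d$. We partition the vertices into clusters in $\ell$ rounds.

At the start of a round, let $W$ be the set of unclustered vertices. While $W$ is nonempty, choose $v\in W$ and the least $j\ge0$ with
$$|W\cap\mathcal B(v,(j+1)s)|\le(1+1/q)\,|W\cap\mathcal B(v,js)|.$$
Since $(1+1/q)^j\le n$, we have $j=O(q\log n)$. Make $W\cap\mathcal B(v,js)$ a cluster, and remove $\mathcal B(v,(j+1)s)$ from $W$.

Clusters from the same round are more than $s$ apart. Each round leaves at most a $1/q$ fraction of its vertices unclustered, so $\ell$ rounds suffice. Enlarging each cluster by $(2\ell-1)d$ gives families with the geometric properties in Lemma 7. Each enlarged cluster lies in a ball of radius $O(qd\log^2n)$.

Taking $q=2$ proves the first statement. If $\tau:=R/d\ge\log^3n$, we may take $q=\tau^{1/4}$. This gives the upper bound in the second statement.

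For the lower bound, use the open chain on $H_\lambda$ with
$$\lambda=\lfloor d/C_0\rfloor,\qquad N=\lceil2R/\lambda\rceil+2,\qquad m=\left\lfloor\frac{\log n}{5\log\tau}\right\rfloor.$$
The hypotheses give $m\ge2$, $\lambda\ge\log_2(2m+1)$ and $4m\le2N\le\tau^2$. The number of vertices is $O(m\lambda(2N)^m)=O(n^{9/10}\log n)$, which is at most $n$. By Lemma 6, the state is $(d,R)$-locally shallow.

In $H$, the two distances in Lemma 3 are at least $2m-1$ and $N-1\ge2m-1$. The depth is therefore at least $\lambda(2m-1)/2=\Omega(d\log n/\log\tau)$. ∎

## 5 Limits of local learning and testing

**Definition 2** (Local learner). Consider an algorithm that receives copies of a state and always outputs a depth-$D$ preparation. It is *$R$-local* if, for every vertex set $S$, the distribution of the part of the preparation on $S$ depends only on the reduced input state on $\mathcal B(S,R)$.

The algorithm of [LL25] is $O_k(d)$-local, with any failed search returning the identity. It measures single qubits and computes each inversion from nearby outcomes. Our proof follows a pattern from distributed computing, in which an algorithm is run on an invalid input that locally resembles valid ones (see [CDG+24]).

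**Theorem 5.** *For every $k\ge3$ and $\varepsilon>0$ there is a constant $C'$ with the following property. Let $d\ge C'$ and $L\ge C'(R+d)$. If an $R$-local learner on $[L]^k$ has expected fidelity at least $1-1/(20k)$ on every state $U|0^n\rangle$ with $U$ of depth $d$, then $D>(k-1-\varepsilon)d$.*

*Proof.* Suppose that $D\le(k-1-\varepsilon)d$. Apply Theorem 4 with radius $R+(C+k+1)d$, obtaining $|\psi\rangle$ and circuits $V_1,\dots,V_k$.

Assign each stabilizer generator to a circuit that inverts the $(D+R+d)$-neighborhood of its support. Let $P_i$ project onto the joint $+1$ eigenspace of the generators assigned to $V_i$, and let $S_i$ be the union of their supports. These projectors commute, and their product is $|\psi\rangle\langle\psi|$.

The depth-$d$ state $|\phi_i\rangle=V_i^\dagger|0^n\rangle$ agrees with $|\psi\rangle$ on $\mathcal B(S_i,D+R)$. In particular, $P_i$ fixes it. Write $\bar\rho(\phi)$ for the average output state on input $\phi$. Its restriction to $S_i$ depends only on the gates in $\mathcal B(S_i,D)$. Locality gives
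$$\operatorname{Tr}P_i\bar\rho(\psi)=\operatorname{Tr}P_i\bar\rho(\phi_i)\ge\langle\phi_i|\bar\rho(\phi_i)|\phi_i\rangle\ge1-\frac1{20k}.$$
A union bound yields $\langle\psi|\bar\rho(\psi)|\psi\rangle\ge0.95$. Some depth-$D$ output achieves this fidelity, contradicting Theorem 4. ∎

The same states limit the tester of [LL25], which declares low complexity when all its searches for local inversions succeed. For large $R$, it accepts the states of Theorem 4 with high probability. Their trace distance from every preparation of depth at most $(k-1-\varepsilon)d$ exceeds $0.05$. At that accuracy or better, the threshold $(2k+1)d$ in its soundness guarantee therefore cannot be lowered to $(k-1-\varepsilon)d$.
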